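# A Least Squares Proof of the Loss Minimization Bound For Off-policy Evaluation Under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

When an unrecorded variable influences one decision in an episode, logged data can bound the value of a new policy but cannot identify it. The main theorem of Namkoong, Keramati, Yadlowsky and Brunskill (2020) obtains such a bound by minimizing an asymmetric squared loss. Its proof passes through infinite-dimensional convex duality and an estimating equation. We give a proof that uses neither and takes no derivatives. For each admissible likelihood ratio, the asymmetric loss equals a weighted squared loss plus a nondecreasing function of the prediction, so its minimizer cannot exceed the weighted mean. This proves the theorem under its original conditional moment assumption. We also give short, self-contained proofs of the resulting bound on the policy value and of statistical consistency, the latter with second moments in place of fourth.

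## 1 Introduction

Records of past decisions are often the only evidence available for judging a policy before it is used. Off-policy policy evaluation (OPE) reweights these records to mimic the new policy. The correct weights are unknown if the original decision maker acted on information that was never logged. Sensitivity analysis then asks for the worst value over all weights compatible with a given amount of confounding.

Namkoong et al. (2020) study this question for episodes with one confounded decision. Their main theorem bounds an infimum over likelihood ratios from below by the solution of a regression problem. The proof relaxes the infimum, invokes strong duality, solves the inner problem, identifies the dual value with the root of an equation, and matches that root to the first-order condition of the regression.

We compare the two sides directly. A reweighted mean is itself the solution of a regression, namely weighted least squares. The theorem therefore compares the minimizers of two losses, and it suffices to observe that their difference is monotone.

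Appendix A contains the entire proof of the main theorem. Appendix B treats the companion results and is not needed for it.

### 1.1 Motivating example: survival after treatment

Suppose a fraction $p$ of treated patients survive. Correcting for confounding gives deaths and survivals unknown weights $\lambda_0,\lambda_1\in[1,\Gamma]$. The corrected survival rate and the proposed lower bound minimize, respectively,

$$\lambda_0(1-p)q^2+\lambda_1p(1-q)^2\qquad\text{and}\qquad \Gamma(1-p)q^2+p(1-q)^2$$

over $q\in[0,1]$. The second objective charges at least as much for predicting too high and at most as much for predicting too low. Its minimizer therefore cannot be larger, and we need not compute either minimizer to see this. The general proof is the same.

## 2 Related Work

The confounding model goes back to Rosenbaum (2002). For a single decision, Yadlowsky et al. (2018) characterize the worst case by the equation

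$$\mathbb E(Z-\kappa)_+=\Gamma\,\mathbb E(Z-\kappa)_- \tag{1}$$

for an outcome $Z$, and then convert it into a loss minimization problem. Namkoong et al. (2020) carry this approach over to sequential decisions. Dalal and Tchetgen Tchetgen (2025) use the same equation for continuous treatments, and point out that its root is an *expectile* in the sense of Newey and Powell (1987).

The underlying scalar fact is older. An expectile is an extreme mean over densities with bounded ratio (Bellini et al., 2014, Proposition 8; Delbaen, 2013, Section 2). Extreme means over such classes were studied by DeRobertis and Hartigan (1981), and conditional expectiles by Bellini et al. (2018).

The shortest earlier argument we know can be assembled from this literature, and it already avoids duality. One first differentiates the expected loss to show that its minimizer $\kappa$ satisfies (1). One then splits the residual by sign: for a weight $1\le\lambda\le\Gamma$,

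$$\mathbb E[\lambda(Z-\kappa)]\ge \mathbb E(Z-\kappa)_+-\Gamma\,\mathbb E(Z-\kappa)_-=0.$$

We make the sign comparison on the loss itself. This removes the first step, and with it equation (1) and the need to justify differentiation under the expectation.

The principle that adding a nondecreasing function cannot raise a unique minimizer is the simplest case of monotone comparative statics (Topkis, 1978). Bellini (2012) used such methods to study generalized quantiles under stochastic orders. Our contribution is the comparison with weighted least squares as a proof of the worst-case bound, which we have not seen elsewhere. Appendix B uses standard tools: importance sampling, the odds argument of Yadlowsky et al. (2018, Lemma 2.1), and a convexity argument for M-estimators in the spirit of Hjort and Pollard (1993).

## 3 Formulation

We use the setting of Namkoong et al. (2020), with finite action sets and variables taking values in standard Borel spaces. Let $W$ be the tuple of all potential states and rewards, and let $Y(a_{1:T})$ be the discounted return of the action sequence $a_{1:T}$.

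The behavior policy produces actions $A_t$ and histories $H_t=(S_1,A_1,\dots,S_t(A_{1:t-1}))$. Write $\pi_t(a\mid H_t)=\mathbb P(A_t=a\mid H_t)$. The evaluation policy $\bar\pi_t$ produces $\bar A_t$ and $\bar H_t$. We assume overlap: almost surely, $\pi_t(a\mid H_t)>0$ whenever $\bar\pi_t(a\mid H_t)>0$.

Only the decision at time $t^\star$ is confounded. We drop that subscript, writing $H,A,\pi,\bar\pi$, and set

$$\rho_t:=\frac{\bar\pi_t(A_t\mid H_t)}{\pi_t(A_t\mid H_t)},\qquad Z:=Y(A_{1:T})\prod_{t>t^\star}\rho_t .$$

As in the original proofs, independence from the potential outcomes refers to the whole tuple $W$.

**Assumption A.** For every $t$, $\bar A_t$ is independent of $W$ given $\bar H_t$.

**Assumption B.** For $t\ne t^\star$, $A_t$ is independent of $W$ given $H_t$. For some random variable $U$, $A$ is independent of $W$ given $(H,U)$.

**Assumption C.** For some $\Gamma\ge1$, all actions $a,b$, and almost all $h,u,u'$,

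$$\pi(b\mid h,u)\,\pi(a\mid h,u')\le\Gamma\,\pi(a\mid h,u)\,\pi(b\mid h,u').$$

## 4 Bounds under confounding in a single decision

Fix an action $a$. For $h$ in $\mathcal H_a:=\{h:\pi(a\mid h)>0\}$, let $\mathbb P_h$ and $\mathbb E_h$ denote probability and expectation given $H=h$ and $A=a$.

Let $\mathfrak L_h$ be the set of functions $L\ge0$ such that $\mathbb E_hL(W)=1$ and $L(w)\le\Gamma L(w')$ for $\mathbb P_h$-almost all $w,w'$. The worst case to be bounded is

$$\eta^\star(h;a):=\inf_{L\in\mathfrak L_h}\mathbb E_h[L(W)Z].$$

Write $z_\pm=\max(\pm z,0)$ and $\ell_\Gamma(z):=\frac12(\Gamma z_-^2+z_+^2)$. The conditional and overall losses are

$$J_h(q):=\mathbb E_h\,\ell_\Gamma(Z-q),\qquad J(f):=\mathbb E\left[\frac{\mathbf 1\{A=a\}}{\pi(a\mid H)}\,\ell_\Gamma\big(Z-f(H)\big)\right].$$

Our proof rests on the identity

$$2\ell_\Gamma(Z-q)=\lambda(Z-q)^2+\underbrace{(\Gamma-\lambda)(q-Z)_+^2-(\lambda-1)(Z-q)_+^2}_{=:D(q)}. \tag{2}$$

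When $1\le\lambda\le\Gamma$, the remainder $D$ is nondecreasing in $q$. Lowering a prediction to the weighted mean therefore always helps.

**Lemma 1.** *Let $Z$ and $\lambda$ be any random variables with $\mathbb EZ^2<\infty$ and $1\le\lambda\le\Gamma$. Put $\mu=\mathbb E[\lambda Z]/\mathbb E\lambda$. Then $\mathbb E\,\ell_\Gamma(Z-q)>\mathbb E\,\ell_\Gamma(Z-\mu)$ for every $q>\mu$.*

See Section A.1 for the proof. Every $L\in\mathfrak L_h$ is a constant multiple of such a weight, and this gives the main theorem.

**Theorem 1** (Namkoong et al., 2020, Theorem 1). *Suppose $\mathbb E_hZ^2<\infty$ for almost every $h\in\mathcal H_a$. For each such $h$, $J_h$ has a unique minimizer $\kappa^\star(h;a)$, and*

$$\eta^\star(h;a)\ge\kappa^\star(h;a).$$

*The function $\kappa^\star(\cdot\,;a)$ is measurable and minimizes $J$ over all measurable functions. Unless $J\equiv\infty$, it is the only minimizer on $\mathcal H_a$, up to null sets.*

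The proof is in Section A.2. Assumptions A–C give $\eta^\star$ its causal meaning but are not used in it. The exceptional set of histories does not depend on $L$, so the bound also holds if $\eta^\star$ is read as an essential infimum over functions $L(w;h)$.

The clause about $J\equiv\infty$ is implicit in the original statement. For example, let $Z=H\xi$, where $\xi$ is a fair sign independent of $(H,A)$, $\pi(a\mid H)=1/2$, and $\mathbb EH^2=\infty$. Then every $f$ has infinite loss. In such cases the unique solution must be understood history by history, as in the original proof, and Theorem 1 covers that reading too.

The original proof also shows that $\kappa^\star$ is the exact worst case once $L$ may depend on the later actions. Section B.1 recovers this from (2). Section B.2 derives the final bound of Namkoong et al. on the policy value.

**Corollary 1.** *Let Assumptions A–C hold, let $\mathbb E|Y(\bar A_{1:T})|<\infty$, and let the moment condition of Theorem 1 hold for every $a$. Then*

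$$\begin{aligned}\mathbb E\,Y(\bar A_{1:T})\ge{}&\mathbb E\Big[\pi(A\mid H)\,Y(A_{1:T})\prod_{t=1}^T\rho_t\Big]\\&+\mathbb E\Big[\prod_{t<t^\star}\rho_t\sum_a\bar\pi(a\mid H)\big(1-\pi(a\mid H)\big)\kappa^\star(H;a)\Big].\end{aligned}$$

**Consistency.** Consider a linear model $f_\theta=\theta^\top\phi(H)$ with $\theta\in\Theta\subseteq\mathbb R^d$. Let $\hat{\mathbb E}_n$ average over $n$ i.i.d. episodes, and let $\hat\pi_t$ be fitted on an independent sample $\mathcal D_n$. Hats on other quantities indicate that $\pi_t$ and $\mathbb E$ are replaced by $\hat\pi_t$ and $\hat{\mathbb E}_n$. For $\varepsilon>0$, let $S_\varepsilon$ be the set of $\varepsilon$-minimizers of $\hat J(f_\theta)$ over $\Theta$.

**Theorem 2.** *Suppose $f_{\theta^\star}=\kappa^\star(H;a)$ a.s. for exactly one $\theta^\star\in\mathbb R^d$, and that $\theta^\star\in\Theta$. Let $Y(A_{1:T})$ and each $f_\theta$, $\theta\in\Theta$, have finite second moments. Suppose that for some $C>1$, almost surely and for all $t$,*

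$$\hat\pi_t\to\pi_t\ \text{pointwise},\qquad\rho_t\le C,\qquad\hat\rho_t\le2C,\qquad(2C)^{-1}\le\hat\pi(a\mid H)\le1 .$$

*Then $\sup_{\theta\in S_{\varepsilon_n}}\|\theta-\theta^\star\|\to0$ in probability whenever $\varepsilon_n\downarrow0$.*

See Section B.3 for the proof. Passing to an almost surely convergent subsequence gives $\liminf_n\operatorname{dist}(\theta^\star,S_{\varepsilon_n})=0$ a.s. This is the conclusion that Namkoong et al. (2020, Theorem 2) reach using fourth moments and epi-convergence.

## 5 Discussion

The inequality in Theorem 1 needs only a rescaling of the likelihood ratio, identity (2), and the expansion of a square. The relaxation, Slater's condition, strong duality and the worst-case likelihood ratio all drop out. So does the estimating equation, on which even the short argument of Section 2 depends. The only property of $\kappa^\star$ that we use is that it minimizes the loss.

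The bound itself is unchanged. It may still be conservative when decisions follow $t^\star$, because the weight that attains it can depend on later actions, whereas $L$ depends only on $W$.

## A Proof of the main theorem

### A.1 Proof of Lemma 1

Both sides of (2) equal $\Gamma(Z-q)^2$ when $Z\le q$, and $(Z-q)^2$ when $Z\ge q$. Since $(q-Z)_+^2$ is nondecreasing in $q$ and $(Z-q)_+^2$ is nonincreasing, $D$ is nondecreasing. Hence for $q>\mu$,

$$2\,\mathbb E\big[\ell_\Gamma(Z-q)-\ell_\Gamma(Z-\mu)\big]\ge\mathbb E\big[\lambda(Z-q)^2-\lambda(Z-\mu)^2\big]=(q-\mu)^2\,\mathbb E\lambda>0,$$

where the equality uses $\mathbb E[\lambda(Z-\mu)]=0$. ∎

### A.2 Proof of Theorem 1

Fix $h$ with $\mathbb E_hZ^2<\infty$. The function $J_h$ is finite, strictly convex, and at least $\frac12(q-\mathbb E_hZ)^2$. It therefore has a unique minimizer $\kappa^\star(h;a)$.

Take $L\in\mathfrak L_h$ and let $m$ be the essential infimum of $L(W)$ under $\mathbb P_h$. The ratio constraint gives $m\le L(W)\le\Gamma m$ a.s., and $\mathbb E_hL(W)=1$ forces $0<m\le1$. Apply Lemma 1 under $\mathbb P_h$ with $\lambda=L(W)/m$, so that $\mu=\mathbb E_h[L(W)Z]$. No $q>\mu$ minimizes $J_h$, hence

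$$\kappa^\star(h;a)\le\mathbb E_h[L(W)Z].$$

Taking the infimum over $L$ proves the bound.

It remains to pass from $J_h$ to $J$. By strict convexity, $\kappa^\star(h;a)>c$ if and only if $J_h(c+1/k)<J_h(c)$ for some integer $k\ge1$. Thus $\kappa^\star$ is measurable. Conditioning on $(H,A)$ gives

$$J(f)=\int_{\mathcal H_a}J_h(f(h))\,\mathbb P(H\in dh).$$

For almost every $h$, the integrand is minimized exactly when $f(h)=\kappa^\star(h;a)$. So $\kappa^\star$ minimizes $J$, and if the minimum is finite, every minimizer agrees with it almost everywhere on $\mathcal H_a$. ∎

## B Proof of companion results

### B.1 Attainment of the bound

Fix $h$, write $\kappa=\kappa^\star(h;a)$, and take $\lambda=1+(\Gamma-1)\mathbf 1\{Z<\kappa\}$ in (2). Then $D(\kappa)=0$ and $D(\kappa+s)\le(\Gamma-1)s^2$. For every real $s$,

$$0\le2J_h(\kappa+s)-2J_h(\kappa)\le-2s\,\mathbb E_h[\lambda(Z-\kappa)]+(2\Gamma-1)s^2 .$$

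The coefficient of $s$ must vanish, so the weight $\lambda/\mathbb E_h\lambda$ gives $Z$ the mean $\kappa$. The argument of Section A.2 applies to weights depending on any variables, so $\kappa$ is the minimum over that larger class. ∎

### B.2 Proof of Corollary 1

Let $p_t(a\mid H_t,W)=\mathbb P(A_t=a\mid H_t,W)$. By Assumption B, $p_t=\pi_t$ for $t\ne t^\star$.

Fix $a$ and $h\in\mathcal H_a$, and abbreviate $p(w)=p_{t^\star}(a\mid h,w)$ and $e=\pi(a\mid h)$. Assumption B also shows that $p(w)$ is the mean of $\pi(a\mid h,U)$ given $H=h$, $W=w$. Sum Assumption C over $b\ne a$, then average $u$ given $(h,w)$ and $u'$ given $(h,w')$. For almost all $w,w'$ this gives

$$(1-p(w))\,p(w')\le\Gamma\,p(w)\,(1-p(w')). \tag{3}$$

Averaging over $w'$ given $H=h$ yields $(1-p(w))e\le\Gamma p(w)(1-e)$, so $p(w)>0$.

The law of $W$ under $\mathbb P_h$ has density $p/e$ with respect to its law given $H=h$. Hence $\mathbb E_h[(1-p)/p]=(1-e)/e$. If $e<1$, then (3) shows that $\frac{e(1-p)}{(1-e)p}\in\mathfrak L_h$, and Theorem 1 gives

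$$e\,\mathbb E_h\left[\frac{1-p(W)}{p(W)}\,Z\right]\ge(1-e)\,\kappa^\star(h;a). \tag{4}$$

If $e=1$, both sides of (4) are zero.

Given $W$ and the earlier actions, the next action has law $p_t$ under the behavior policy. By Assumption A, it has law $\bar\pi_t$ under the evaluation policy. By overlap and the positivity just proved, $p_t>0$ wherever $\bar\pi_t>0$, almost surely. Induction on $t$ shows that the law of $(W,\bar A_{1:T})$ has density $\prod_t\bar\pi_t/p_t$ with respect to that of $(W,A_{1:T})$. Therefore

$$\mathbb E\,Y(\bar A_{1:T})=\mathbb E\left[\Big(\prod_{t<t^\star}\rho_t\Big)\frac{\bar\pi(A\mid H)}{p_{t^\star}(A\mid H,W)}\,Z\right],$$

and the integrand is integrable.

Split $1/p_{t^\star}=1+(1-p_{t^\star})/p_{t^\star}$. Both parts are nonnegative, so both resulting terms are integrable. The first is the first term of the corollary. In the second, condition on $H$, sum over the values of $A$, and apply (4). This gives the second term of the corollary. Its integrand is bounded above by an integrable variable, so its expectation is well defined. ∎

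### B.3 Proof of Theorem 2

Replace $\mathbb R^d$ by the span of $\Theta$ and $\phi$ by its projection, so that $\mathbb E\|\phi\|^2<\infty$. Taking limits in the hypothesis gives $\pi(a\mid H)\ge(2C)^{-1}$.

The matrix $\mathbb E[\mathbf 1\{A=a\}\phi\phi^\top]$ is positive definite, since a nonzero null vector $v$ would give $f_{\theta^\star+v}=f_{\theta^\star}$ a.s. By the law of large numbers, the smallest eigenvalue $\sigma_n$ of its empirical version converges in probability to a positive constant.

Define

$$G:=\frac{\mathbf 1\{A=a\}}{\pi(a\mid H)}\,\ell_\Gamma'(Z-f_{\theta^\star})\,\phi .$$

Since $|\ell'_\Gamma(z)|\le\Gamma|z|$, both $\|G\|$ and $\|\hat G\|$ are bounded by the integrable variable

$$2C\Gamma\big((2C)^T|Y(A_{1:T})|+|f_{\theta^\star}|\big)\|\phi\| .$$

Adding $2C\Gamma\|\phi\|^2$ gives an envelope valid for all $\theta$ within distance one of $\theta^\star$, so we may differentiate $J(f_\theta)$ under the expectation. By Theorem 1, $\theta^\star$ is an unconstrained minimizer, and hence $\mathbb EG=0$.

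Dominated convergence gives $\mathbb E[\|\hat G-G\|\mid\mathcal D_n]\to0$ a.s. Markov's inequality given $\mathcal D_n$, together with the law of large numbers for $G$, shows that $g_n:=\|\hat{\mathbb E}_n\hat G\|\to0$ in probability.

Because $\ell_\Gamma(z)-z^2/2$ is convex, $\ell_\Gamma(z-s)\ge\ell_\Gamma(z)-s\ell_\Gamma'(z)+s^2/2$. Let $\theta\in S_{\varepsilon_n}$ and $r=\|\theta-\theta^\star\|$. Using $1/\hat\pi\ge1$, we obtain

$$\varepsilon_n\ge\hat J(f_\theta)-\hat J(f_{\theta^\star})\ge\tfrac12\sigma_nr^2-g_nr .$$

Whenever $\sigma_n>0$, it follows that $r\le2g_n/\sigma_n+\sqrt{2\varepsilon_n/\sigma_n}$. This bound does not depend on $\theta$ and tends to zero in probability. ∎
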